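# Fog Instead of Kites: Strategic Financial Markets under Log-Gamma Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the static quadratic model of Bonomi and Uppal (2024), large investors bias their positions to hold down the policy rate, and no choice of the central banker's weight on stability removes the loss. We show that a small error in the central bank's data can remove almost all of it. Let each position be observed with an independent error $\varepsilon\log G$, where $G$ is gamma distributed with shape above one. Then the investment bias is $O(\varepsilon\log(1/\varepsilon))$ in every equilibrium, including all mixed equilibria with finite variance, although it is a positive constant at $\varepsilon=0$. This rate is optimal up to the logarithm. The form of the error matters: under another arbitrarily accurate technology with full support, any fraction of the bias below one survives.

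## 1 Introduction

> *The whole point of a Doomsday Machine is lost if you keep it a secret!*
> — *Dr. Strangelove* (1964)

A central bank that cares about financial stability hesitates to raise rates when large institutions are unprepared. Institutions that know this have a reason to stay unprepared. Bonomi and Uppal (2024), henceforth BU, formalize this side of the "Fed put." They show that it distorts both policy and forward guidance. Their static remedy is a *kite*, a central banker who cares less about market stability than society does. A kite reduces the distortion but stabilizes markets too little, so a loss remains however the kite is chosen.

The mechanism is a first-mover advantage: investors commit to positions, and the central bank sees them exactly. We ask what remains when it sees them almost exactly.

Part of the answer is known. Bagwell (1995) showed that noise with full support destroys a first-mover advantage in pure strategies, because a follower who is sure of the leader's action ignores the signal. Van Damme and Hurkens (1997) replied that, in generic finite games, some mixed equilibrium restores the advantage as the noise vanishes. Güth, Kirchsteiger and Ritzberger (1998) extended this to many players. These results suggest that small errors give the central bank a good equilibrium while leaving the bad one in place.

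Our main result is that, with BU's continuous positions, a smooth additive error can remove the bad equilibrium. The error is the logarithm of a gamma variable with shape above one, scaled by $\varepsilon$. As $\varepsilon\to0$ the data become perfect, yet in *every* equilibrium investors approach the behavior of policy takers. Under transparency, an unbiased central banker then comes within $O(\varepsilon^2\log^2(1/\varepsilon))$ of the first best in every equilibrium. This holds for any number of investors, including one.

We also establish two limits. Some equilibrium has a bias of order $\varepsilon$, so our bound on the bias can be improved by at most a logarithm. And if reports are usually exact but occasionally pure noise, almost the whole bias can survive.

Earlier work eliminates or limits the advantage by other means. Morgan and Várdy (2013) make observation costly, Bhaskar (2009) makes the signal itself payoff-relevant, and Oechssler and Schlag (2000) select equilibria by evolutionary dynamics. Bizzotto, Hinnosaar and Vigier (2024) design partitions of the leader's actions. In the other direction, Maggi (1999) restores the advantage through private information, and Greinecker, Meier and Podczeck (2026) obtain it in a duopoly with small bounded noise. Here the signal is free and payoff-irrelevant, and no equilibrium selection is used.

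## 2 Setting

We use BU's game with systemic institutions. The central bank (CB) privately observes $\omega_1\sim U(-\phi_1,\phi_1)$ and makes a public announcement. Then $N\ge1$ investors simultaneously choose positions $x_i\in\mathbb R$. Finally, CB observes an independent shock $\omega_2\sim U(-\phi_2,\phi_2)$, with variance $\sigma_2^2>0$, and sets the rate $r$. With $\omega=\omega_1+\omega_2$, $\alpha\in(0,1)$ and $\beta>0$, investors' payoffs and the social loss are

$$u_i=-\tfrac12(x_i-r)^2-\beta r,\qquad L_{CB}=\frac{1-\alpha}{2}(r-\omega)^2+\frac{\alpha}{2N}\sum_i(r-x_i)^2 .$$

Welfare is $W=-\mathbb E L_{CB}$, and its first-best level is $\hat W=-\frac12\alpha(1-\alpha)\sigma_2^2$.

Let $\hat\omega$ be the investors' expectation of $\omega_1$ after the announcement, and let $\bar x$ be the average position. Under *transparency*, $\hat\omega=\omega_1$. Otherwise the announcement is cheap talk. When positions are observed exactly, BU's proposition 3 gives

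$$x_i=\hat\omega-b(\alpha),\qquad b(\alpha)=\frac{\alpha\beta}{(1-\alpha)(N-\alpha)} .$$

### 2.1 Measurement Error

We change only what CB sees. Let $\psi$ denote the digamma function.

**Assumption 1 (Log-Gamma Reports).** *Instead of $x_i$, CB observes $x_i+\varepsilon\eta_i$. Here $\varepsilon>0$, $\eta_i=\log G_i-\psi(\nu)$, and the $G_i$ are gamma variables with shape $\nu>1$ and unit scale, independent of each other and of everything else.*

The error has mean zero and variance $v=\psi'(\nu)$. Its density is positive and log-concave:

$$g(\eta)=G^\nu e^{-G}/\Gamma(\nu),\qquad G=\lambda e^\eta,\qquad \lambda=e^{\psi(\nu)} .$$

The left tail is exponential and the right tail is doubly exponential, so a large false alarm is much more likely than a large false reassurance. For integer $\nu$, such a report arises if warning signs arrive at a Poisson rate proportional to $e^{-x_i/\varepsilon}$ and CB records the time of the $\nu$-th one. For large $\nu$ the standardized error is close to normal.

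The solution concept is Perfect Bayesian Equilibrium (PBE). Investors may randomize independently, using any distribution with finite variance. CB remembers its announcement when it interprets the reports. A *continuation equilibrium* is an equilibrium of the play that follows an announcement.

## 3 Interaction with Imperfectly Observed Institutions

Let $a=\alpha/N$, which BU call policy influence. CB's optimal rate is

$$r=(1-\alpha)\omega+a\sum_j\mathbb E[x_j\mid x_j+\varepsilon\eta_j].$$

Fix an announcement and an investor $i$. Define $d_i$ by $(1-a)d_i=(1-\alpha)\hat\omega+a\sum_{j\ne i}\mathbb Ex_j$. Write her position as $d_i+\varepsilon y$ and her report as $d_i+\varepsilon s$, so that $s=y+\eta$. Let $p$ be the law of $y$, and let $m(s)=\mathbb E[y\mid s]$.

The rate equals $d_i+a\varepsilon m(s)$ plus an independent term with mean zero. Up to a constant, her expected payoff from $y$ is therefore $-\varepsilon^2C(y)$, where

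$$C(y)=\mathbb E\Big[\tfrac12\big(am(y+\eta)-y\big)^2+Bm(y+\eta)\Big],\qquad B=\frac{a\beta}{\varepsilon}. \tag{1}$$

Call $p$ a *reduced equilibrium* if it is concentrated on the minimizers of the function $C$ that it induces.

Continuation equilibria correspond exactly to lists $p_1,\dots,p_N$ of reduced equilibria. Indeed, if these have means $\mu_i$ with average $\bar\mu$, the equations for the $d_i$ have a unique solution, which gives

$$d_i=\hat\omega+\varepsilon\Big(\frac{\alpha(1-a)}{1-\alpha}\bar\mu-a\mu_i\Big),\qquad \mathbb E\bar x-\hat\omega=\varepsilon\,\frac{1-a}{1-\alpha}\,\bar\mu. \tag{2}$$

### 3.1 First Best: The Pure-Strategy Benchmark

Our benchmark is Bagwell's observation, applied to this game.

**Proposition 1 (Pure Strategies).** *Under assumption 1, the only pure continuation equilibrium has $x_i=\hat\omega$ for all $i$. With truthful announcements, it forms a PBE that attains $\hat W$.*

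All proofs are in the appendix. This result alone offers little comfort. Once investors randomize, CB pays attention to the reports, and investors regain influence over the rate.

## 4 Oligopolistic Competition in Mixed Strategies

Our main result is that they regain almost none of it.

**Proposition 2 (The Vanishing Put).** *Under assumption 1, there are $A,\varepsilon_0>0$, depending only on $\alpha,\beta,N,\nu$, with the following property. If $\varepsilon<\varepsilon_0$, then after every announcement and in every continuation equilibrium,*

$$\sqrt{\mathbb E(x_i-\hat\omega)^2}\le A\,\varepsilon\log(1/\varepsilon)\qquad\text{for all } i .$$

The proof compares the two tails of the error. Suppose that investors sustain a larger bias. Each must be indifferent among the positions she uses, and must gain neither from a small adjustment nor from a lower position. We show that these conditions force CB's inference $m$ to track her indifference curve. The weighted mean-square discrepancy must vanish faster than any exponential in $1/\varepsilon$. This step uses the thin right tail.

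However, $m$ cannot track that curve at very low reports, because CB never infers a position below those that are actually played. By the exponential left tail, such reports have probability at least $e^{-O(1/\varepsilon)}$. The two estimates contradict each other.

### 4.1 Communication and Welfare

With exact observation and transparency, a banker with weight $\tilde\alpha\in[0,1)$ produces the loss

$$\tfrac12\big[\alpha(1-\alpha)+(\tilde\alpha-\alpha)^2\big]\big[\sigma_2^2+b(\tilde\alpha)^2\big], \tag{3}$$

and cheap talk can only add to it (BU, proof of proposition 5). Measurement error does better while keeping an unbiased banker.

**Proposition 3 (Fog and Kites).** *Under assumption 1, with all other parameters fixed, the following hold as $\varepsilon\to0$.*

*(i) Under transparency, $\hat W-W=O(\varepsilon^2\log^2(1/\varepsilon))$, uniformly over equilibria.*

*(ii) Under cheap talk, any list of reduced equilibria is played after every announcement in some PBE with $\hat W-W=O(\varepsilon\log(1/\varepsilon))$, uniformly over lists.*

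*(iii) For small $\varepsilon$, the equilibria in (i) and (ii) yield higher welfare than any banker $\tilde\alpha$ achieves with exact observation.*

Part (ii) cannot extend to every PBE, because babbling is always an equilibrium. It says that no fixed pattern of randomization by investors prevents nearly complete forward guidance.

### 4.2 The Limits of Measurement Error

The bias in proposition 2 need not be zero.

**Proposition 4 (Residual Bias).** *Under assumption 1, there is $A'>0$ such that, for all small $\varepsilon$, some continuation equilibrium has $\mathbb E\bar x\le\hat\omega-A'\varepsilon$.*

In this equilibrium each investor occasionally takes a second, lower position. That possibility makes CB slightly responsive to the reports.

Our last result shows that full support and continuous positions are not enough for proposition 2.

**Proposition 5 (A Surviving Put).** *Replace assumption 1 by the following technology. Independently across investors, the report equals $x_i$ with probability $1-\varepsilon$ and is otherwise an independent standard normal draw. CB is not told which. Then, for every $k\in(0,1)$, there are continuation equilibria with $\mathbb E\bar x\to\hat\omega-k\,b(\alpha)$ as $\varepsilon\to0$.*

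The logic is that of van Damme and Hurkens. Safer positions are played just often enough for CB to react to them, and this deters investors from playing them more often.

## 5 Discussion

BU's investment bias is discontinuous in the quality of supervisory data. It equals $b(\alpha)$ with exact reports, but tends to zero in all equilibria as log-gamma reports become exact. The central bank can therefore shed the put while keeping both its concern for stability and arbitrarily accurate data.

The result has limits. It concerns exact equilibria of the static game, and its proof compares very small probabilities. We make no claim about approximate equilibria, repeated play or privately informed investors. The proof also uses the gamma form and $\nu>1$. We have not characterized the error laws that eliminate the put, nor determined whether the logarithm in proposition 2 is necessary.

## A Appendix: Proofs

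### Proof of proposition 1

If $p$ is a point mass at $y_0$, then $m\equiv y_0$ and (1) has the unique minimizer $ay_0$. So $p$ is a reduced equilibrium if and only if $y_0=0$, and (2) gives $x_i=\hat\omega$. CB's expected loss given $\omega_1$ is then $\frac12\alpha(1-\alpha)[(\hat\omega-\omega_1)^2+\sigma_2^2]$. Truthful announcements minimize it and attain $\hat W$. ∎

### Proof of proposition 2

By (2), it suffices to show that every reduced equilibrium has $\mathbb Ey^2=O(\log^2B)$. Throughout, $B$ is large and implied constants depend only on $a$ and $\nu$.

Let $K=\min C$, $\mu=\mathbb Ey$ and $M(y)=\mathbb E\,m(y+\eta)$, and let $f$ be the density of $s$. Since $g$ is log-concave, $m$ is nondecreasing.

**Lemma 1.** *The support of $p$ lies in $[-O(B),O(1)]$, and $-O(B^2)\le K\le O(B)$. On the support, $C=K$ and $C'=0$.*

*Proof.* Let $F$ be an event of positive probability determined by $y$. Put $y_F=\mathbb E[y\mid F]$ and $m_F=\mathbb E[m(s)\mid F]$. Jensen's inequality gives

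$$K\ge\tfrac12(am_F-y_F)^2+Bm_F .$$

We also have $\mathbb E[m1_F]=\mathbb E[y\,\mathbb P(F\mid s)]$. Among weights in $[0,1]$ with a given mean, the weighted mean of $y$ is maximized by the indicator of an upper tail and minimized by that of a lower tail.

For $F=\{y\ge t\}$ with $t>0$, this and the monotonicity of $m$ give $\mu\le m_F\le y_F$. Hence $K\ge\frac12(1-a)^2t^2+B\mu$. For $F=\{y\le-t\}$ we get $m_F\ge y_F$, and hence

$$K\ge\tfrac12(1-a)^2y_F^2+By_F,\qquad y_F\le-t. \tag{4}$$

So the support is bounded. It follows that $m$ is bounded, $C$ is smooth, and $C=K$ and $C'=0$ on the support.

The function $\Phi(s)=\int_0^s(am(t)-t)\,dt$ has a global maximizer $y_0$, and $\Phi''\ge-1$. Therefore

$$\tfrac12\Phi'(s)^2\le\Phi(s+\Phi'(s))-\Phi(s)\le\Phi(y_0)-\Phi(s)\le\tfrac12(s-y_0)^2 .$$

Thus $|am(s)-y_0|\le2|s-y_0|$, and $K\le C(y_0)\le2v+BM(y_0)$.

Let $Y$ be the top of the support. If $Y\ge y_0$, then

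$$\tfrac12(aM(Y)-Y)^2+BM(Y)\le K\le2v+BM(Y),$$

so $Y\le aY+2\sqrt v$. Otherwise $Y<y_0=am(y_0)\le aY$, so $Y<0$. In both cases $Y\le O(1)$ and $K\le O(B)$.

Now (4) bounds the support below by $-O(B)$, and $K\ge B\mu\ge-O(B^2)$. ∎

**Lemma 2.** $K\ge-16B\log B/(1-a)$.

*Proof.* Put $w=-K/B$ and suppose that $(1-a)w>16\log B$. By lemma 1, $w=O(B)$. Let $y_*=-w+5\log B$. Call a quantity *negligible* if it is $O(e^{-kB})$ for every fixed $k$, uniformly over such equilibria.

**Step 1: $\mathbb P(y>y_*)$ is negligible.** Let $y>y_*$ be in the support, and put $s=y-2\log B$. By (1), $M(y)\le-w$. Since $\mathbb P(\eta<-2\log B)=O(B^{-2\nu})$ and the range of $m$ has length $O(B)$, we get $m(s)\le-w+1$.

The posterior at $s$ therefore puts probability at least $1/O(B)$ on $(-\infty,-w+2]$. It follows that

$$f(s)\le O(B)\,g(3\log B-2),$$

which is negligible. On the other hand, $p([y-1,y+1])\le O(B^{2\nu})f(s)$. The support above $y_*$ is covered by $O(B)$ such intervals.

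**Step 2: payoffs as a function of the report.** Define

$$\rho(u)=\frac{e^{-\nu u}}{1-e^{-u}},\qquad J\chi(s)=\int_0^\infty\big(\chi(s)-\chi(s-u)\big)\rho(u)\,du .$$

Gauss's formula for the digamma function gives

$$\int_0^\infty(1-e^{-tu})\rho(u)\,du=\psi(\nu+t)-\psi(\nu)\qquad(\operatorname{Re}t>-\nu). \tag{5}$$

In particular, $\int u\rho(u)\,du=v$.

The right side of (5) equals $\mathbb E[\eta e^{t\eta}]/\mathbb E[e^{t\eta}]$. Uniqueness of Fourier transforms then gives $\eta g(\eta)=\int(g(\eta)-g(\eta+u))\rho(u)\,du$. By Fubini's theorem,

$$\mathbb E[\eta\,\chi(y+\eta)]=\mathbb E[J\chi(y+\eta)]$$

for smooth $\chi$ of linear growth with $\chi'(s)=O(1+e^s)$. This is the Stein identity of an infinitely divisible law (see Arras and Houdré, 2019).

We have $m'(s)=-\operatorname{Cov}(y,G\mid s)\le e^{s+O(B)}$, so the identity applies to $\chi(s)=am(s)-s$. Expanding the square in (1) yields

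$$C(y)-K=\mathbb E\,H(y+\eta),\qquad H=\mathcal E[m]:=\tfrac12(am-s)^2+Bm+aJm-\tfrac v2-K. \tag{6}$$

Since $0\le m(s)-m(s-u)\le\min\{ue^{s+O(B)},O(B)\}$, we have $|H(s)|=O(B^2+s^2)$.

**Step 3: an exact indifference curve.** On the half-plane $\Omega=\{\operatorname{Re}s<-aw\}$, put

$$D(s)=\sqrt{B^2-2aB(s+aw)},\qquad q(s)=\frac sa+\frac{D(s)-B}{a^2}.$$

Then $\operatorname{Re}D\ge B$, $\frac12(aq-s)^2+Bq=K$, and $q'=(1-B/D)/a$. In particular, $|aJq|\le2v$. The equation $\mathcal E[q+\zeta]=0$ reads

$$(D+aJ)\zeta=\tfrac v2-aJq-\tfrac12a^2\zeta^2 .$$

Let $S_t$ be the driftless subordinator with Lévy density $a\rho$. The process $s-S_t$ has generator $-aJ$. For $\chi$ bounded and analytic on $\Omega$, the Feynman–Kac formula

$$\zeta(s)=\mathbb E\int_0^\infty\exp\Big(-\int_0^tD(s-S_\tau)\,d\tau\Big)\chi(s-S_t)\,dt$$

gives an analytic solution of $(D+aJ)\zeta=\chi$ with $\|\zeta\|_\infty\le\|\chi\|_\infty/B$.

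Apply the contraction theorem on the ball $\|\zeta\|_\infty\le3v/B$. We obtain a function $m^\circ=q+O(1/B)$ that is analytic on $\Omega$, real on the real axis, and satisfies $\mathcal E[m^\circ]=0$.

If $\operatorname{Re}s\le-aw-\log B$, then $\operatorname{Re}q'\ge(1-B/|D|)/a\ge(\log B)/(2B)$. Integrating vertically gives

$$\frac1B\le\frac1\pi\operatorname{Im}m^\circ(s+i\pi)\le O(1)\qquad\text{for real }s\le-aw-\log B. \tag{7}$$

Now put $\delta=m-m^\circ$ and $T=\lambda e^{s-y_*}$, and define

$$I=\mathbb E\big[H(s)\,\delta(s)\,T\,1\{T\le B^2\}\big].$$

The event $T\le B^2$ forces $s\in\Omega$, so $I$ is well defined. We bound it in two incompatible ways.

**Step 4: $I\ge e^{-O(B)}$.** Subtracting $\mathcal E[m^\circ]=0$ from $H=\mathcal E[m]$ gives

$$H=\Big(B-as+\frac{a^2}{2}(m+m^\circ)\Big)\delta+aJ\delta .$$

Let $V(s)=Tf(s)1\{T\le B^2\}$ and $\kappa=(1+\nu)/2$. The assumption $\nu>1$ ensures that $\kappa<\nu$. Since $g(\eta+u)\le e^{\nu u-uG}g(\eta)$ for $u>0$,

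$$V(s+u)\le e^{2\kappa u}\,\mathbb E[e^{-uG}\mid s]\,V(s).$$

Combining this with $2\delta(s)\delta(s-u)\le e^{\kappa u}\delta(s)^2+e^{-\kappa u}\delta(s-u)^2$ gives

$$\int V(s)\delta(s)\big(\delta(s)-\delta(s-u)\big)ds\ \ge\ \int V\delta^2\Big(1-e^{\kappa u}+\tfrac12e^{\kappa u}\,\mathbb E[1-e^{-uG}\mid s]\Big)ds .$$

Integrate against $\rho(u)\,du$. By (5), the bracket on the right integrates to

$$\psi(\nu-\kappa)-\psi(\nu)+\tfrac12\mathbb E\big[\psi(\nu-\kappa+G)-\psi(\nu-\kappa)\mid s\big]\ \ge\ \tfrac12(s-m)-O(1).$$

Here we used $\psi(x)\ge\log x-1/x$ and $\mathbb E[\log G\mid s]=s-m+\psi(\nu)$. Therefore

$$I\ge\int V\delta^2\Big(B+\frac a2(am^\circ-s)-\frac{a(1-a)}2m-O(1)\Big)ds\ \ge\ \frac B2\int V\delta^2ds,$$

because $am^\circ-s\ge-O(1)$ and $m\le O(1)$.

Consider a unit interval around $s=-A_1B$, where $A_1$ is a large constant. There $m^\circ$ lies at least one unit below the support of $p$, so $\delta\ge1$. The exponential left tail of $g$ gives $V\ge e^{-O(B)}$ on this interval. Hence $I\ge e^{-O(B)}$.

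**Step 5: $I$ is at most a negligible quantity.** Since $m=\mathbb E[y\mid s]$,

$$I=\mathbb E\big[H(s)\,T\,(y-m^\circ(s))\,1\{T\le B^2\}\big].$$

By step 1, positions above $y_*$ contribute negligibly. Fix a support point $y\le y_*$. All estimates below are uniform in $y$.

Given $y$, we have $T=\theta G$ with $\theta=e^{y-y_*}\le1$. Tilting the gamma density by $e^{-tT}$ rescales $G$, which has the same effect as choosing a lower position. By (6), for $t\ge0$,

$$\mathbb E[He^{-tT}\mid y]=(1+t\theta)^{-\nu}\big[C\big(y-\log(1+t\theta)\big)-K\big]\ge0 .$$

The value and the derivative at $t=0$ give $\mathbb E[H\mid y]=\mathbb E[HT\mid y]=0$. Integrating against $e^{-tz}dt$ gives $\mathbb E[H/(T+z)\mid y]\ge0$ for $z>0$.

Write $\Lambda(\chi)=\mathbb E[H\chi(T)1\{T\le B^2\}\mid y]$. The tail $G>B^2$ contributes negligibly, and $T/(T+z)=1-z/(T+z)$. Hence, uniformly in $z>0$,

$$\Lambda(T)\text{ is negligible},\qquad\Lambda\Big(\frac T{T+z}\Big)\le\text{negligible}. \tag{8}$$

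Let $R=B^9$, and view $m^\circ$ as the function $n(T)=m^\circ(y_*+\log(T/\lambda))$ on the disc $|T|\le R$ slit along the negative axis. On this domain

$$\operatorname{Re}s\le-w+14\log B-\log\lambda\le-aw-\log B .$$

The function $n$ is $O(B)$ on the outer circle and grows only logarithmically at zero. Cauchy's formula on a keyhole contour therefore gives

$$n(T)=\sum_{j\ge0}c_jT^j-\int_0^R\frac{h(z)}{T+z}\,dz,\qquad|c_j|\le O(B)R^{-j},$$

where $h(z)=\pi^{-1}\operatorname{Im}n(-z+i0)$. By (7), $1/B\le h\le O(1)$. Up to a negligible term,

$$\Lambda\big(T(y-n)\big)=-\sum_{j\ge0}c_{j+1}\Lambda(T^{j+2})+\int_0^Rh(z)\,\Lambda\Big(\frac T{T+z}\Big)dz. \tag{9}$$

It remains to show that the integral absorbs the sum. Put $u_0=1/(2B^2)$ and

$$P(u)=\sum_{0\le j\le B^2}\Lambda(T^{j+2})(-u)^j,\qquad\|P\|=\max_{[0,u_0]}|P| .$$

We have $|\Lambda(T^{j+2})|\le O(B^6)B^{2j}$. For $u=1/z\in[1/R,u_0]$, the geometric series then gives

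$$\Lambda\Big(\frac T{T+z}\Big)=-u^2P(u)+\text{negligible}.$$

By (8), the negative part of $P$ on this interval is negligible. Using (8) again for $z<1/u_0$, the integral in (9) is at most

$$-\frac1B\int_{1/R}^{u_0}|P(u)|\,du+\text{negligible}.$$

Markov's inequality states that a polynomial of degree at most $d$ on an interval of length $\ell$ satisfies $\|P'\|\le2d^2\|P\|/\ell$. Here it gives $\|P'\|\le4B^6\|P\|$, with two consequences.

- We have $|P|\ge\|P\|/2$ on a subinterval of $[0,u_0]$ of length $1/(8B^6)$. So the integral in (9) is at most $-\|P\|/(32B^7)$ plus a negligible term.
- By iteration, the $j$-th coefficient of $P$ is at most $(4B^6)^j\|P\|$ in absolute value. So the sum in (9) is at most $O(B^{-8})\|P\|$ in absolute value, plus a negligible tail from $j>B^2$.

For large $B$ the first term dominates, so (9) is at most a negligible quantity. Averaging over $y$ gives the same bound for $I$, which contradicts step 4. ∎

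**Lemma 3.** $\mathbb Ey^2=O(\log^2B)$.

*Proof.* Let $C_0(y)=\frac12(1-a)^2y^2+By$. By lemmas 1 and 2, the equation $C_0=K$ has two roots,

$$y_+=O(\log B),\qquad y_-=-\frac{2B}{(1-a)^2}+O(\log B).$$

Put $\Delta=m(s)-y=\eta-\mathbb E[\eta\mid s]$ and $Q=(B-a(1-a)y)\Delta+\frac12a^2\Delta^2$. Every moment of $\Delta$ is bounded independently of $B$, and $|Q|\le O(B)|\Delta|$. Since $-g'/g=G-\nu$, the conditions $C=K$ and $C'=0$ become

$$K-C_0(y)=\mathbb E[Q\mid y], \tag{10}$$

$$(1-a)y=\mathbb E[a\Delta-Q(G-\nu)\mid y]. \tag{11}$$

By (10), the distance from $y$ to $\{y_-,y_+\}$ is $O(\mathbb E[|\Delta|\mid y])$. So its moments are bounded too.

Let $t=(y_-+y_+)/2$, $F=\{y<t\}$ and $F'=\{s<t\}$. Then $\mathbb P(F\triangle F')=O(B^{-j})$ for every $j$. Since $|y|=O(B)$, it suffices to prove that $\mathbb P(F)<B^{-2}$ for large $B$.

Suppose this fails along a sequence $B\to\infty$. Conditioning on $F$ or on $F'$ then changes the moments below by $o(1)$. The error $\eta$ is independent of $F$, and $F'$ is determined by $s$. Hence $\Delta$, and therefore $Z=y-y_-$, have bounded conditional moments.

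Dividing (10) by $B$ gives

$$\mathbb E[\Delta\mid y]=\frac{1-a}{1+a}Z+o(1)\quad\text{in mean square given }F.$$

So $\mathbb E[Z\Delta\mid F]\ge-o(1)$. But $\mathbb E[\Delta\mid s]=0$ implies $\mathbb E[Z\Delta\mid F']=-\mathbb E[\Delta^2\mid F']$. Hence $\mathbb E[\Delta^2\mid F]\to0$.

Now (11) gives $\mathbb E[|y|\mid F]=o(B)$. This is impossible, because $|y|$ is of order $B$ on $F$. ∎

This proves proposition 2.

### Proof of proposition 3

CB could always choose $r=(1-\alpha)\omega+\alpha\hat\omega$, and its optimal rate does at least as well. Positions are independent of the shocks given the announcement, so

$$\hat W-W\le\frac{\alpha(1-\alpha)}2\,\mathbb E(\omega_1-\hat\omega)^2+\frac\alpha{2N}\sum_i\mathbb E(x_i-\hat\omega)^2. \tag{12}$$

Part (i) now follows from proposition 2.

For (ii), equation (2) shows that the joint law of the $x_i-\hat\omega$ does not depend on the announcement. Let $b'=\hat\omega-\mathbb E\bar x$, which is $O(\varepsilon\log(1/\varepsilon))$. Up to a constant, CB's expected loss given $\omega_1$ is $\frac12\alpha(1-\alpha)(\hat\omega-b'-\omega_1)^2$.

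Communication is thus the uniform-quadratic game of Crawford and Sobel (1982, section 4) with bias $b'$. If $b'=0$, it has a fully revealing equilibrium. Otherwise it has an equilibrium with $n$ intervals whenever $n(n-1)|b'|<\phi_1$, with residual variance

$$\frac{\phi_1^2}{3n^2}+\frac{b'^2(n^2-1)}3 .$$

For the largest such $n$ this is $O(|b'|)$, and (12) gives (ii).

For (iii), the loss (3) is continuous in $\tilde\alpha$, exceeds $-\hat W$ everywhere on $[0,1)$, and diverges as $\tilde\alpha\to1$. So it exceeds $-\hat W$ by at least a positive constant. ∎

### Proof of proposition 4

Let $p$ have two atoms, $y_0=-\gamma/(1-a)$ and $y_0-L$, with odds $u/(BL)$ on the second. The positive numbers $\gamma,u,L$ are to be chosen.

The likelihood ratio $\ell(s)=g(s-y_0+L)/g(s-y_0)$ is bounded, so $B(m-y_0)=-u\ell+O(1/B)$. With $z=1-e^{-L}$, a gamma integral gives

$$C(y_0-t)-By_0\ \to\ c(t)=\tfrac12(\gamma+t)^2-uk(t),\qquad k(t)=(1-z+ze^{-t})^{-\nu},$$

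as $B\to\infty$. The convergence holds with all derivatives, locally uniformly in $(t,\gamma,u,L)$.

We first solve $c'(0)=c'(L)=0$ and $c(0)=c(L)$. The ratio

$$k'(L)/k'(0)=(1-z)^{-\nu}(1+z)^{-\nu-1}$$

is log-convex in $z$. It starts at one, initially decreases, and diverges as $z\to1$. So it equals one at a unique $z_0\in(0,1)$ and exceeds one above $z_0$.

For $z>z_0$, the two first-order conditions are a nonsingular linear system with the positive solution

$$u=\frac L{k'(L)-k'(0)},\qquad\gamma=uk'(0).$$

At this solution,

$$\frac{c(L)-c(0)}u=\frac L2\big(k'(0)+k'(L)\big)-\int_0^Lk'(t)\,dt .$$

The right side is negative at $z_0$, because $k'$ is strictly log-concave and takes equal values at $0$ and $L$. It is positive near $z=1$, because $Lk'(L)/k(L)=\nu zL/(1+z)\to\infty$.

Choose a compact subinterval of $(z_0,1)$ with these signs at its ends. For large $B$, the implicit function theorem solves the exact first-order conditions for $(\gamma,u)$, continuously in $z$ on this subinterval. The intermediate value theorem then gives exact indifference between the two atoms.

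It remains to check global optimality. With $\xi=ze^{-t}/(1-z)$, the function $k''$ is a positive multiple of $\xi(\nu\xi-1)(1+\xi)^{-\nu-2}$. On the interval where it is positive, its logarithm has negative second derivative in $t$. Hence $c''=1-uk''$ has at most two zeros, and $c-c(0)$ has at most four, counting multiplicity.

At any limit point of our solutions, the zeros at $0$ and $L$ use all four. Since $c\to\infty$ at both ends, they are the only global minimizers, and both are nondegenerate. Also, $C(y)-By_0\ge y^2/4-O(1)$ uniformly in $B$. So for large $B$ the two atoms minimize $C$, and $p$ is a reduced equilibrium.

Finally, $\gamma$ stays bounded away from zero and $\mu\le y_0$. If every investor uses $p$, equation (2) gives $\mathbb E\bar x\le\hat\omega-\varepsilon\gamma/(1-\alpha)$. ∎

### Proof of proposition 5

Repeat the reduction of section 3 for a symmetric profile, without rescaling. Then $x_i=d+y$, where $d$ is an affine function of $\mu=\mathbb Ey$, and $\mathbb E\bar x-\hat\omega=(1-a)\mu/(1-\alpha)$.

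Let $\varphi$ be the standard normal density, $\varepsilon'=\varepsilon/(1-\varepsilon)$, and $\bar m=\int m(s)\varphi(s+d)\,ds$. An investor minimizes $\Psi(y,m(y))$, where

$$\Psi(y,m)=\tfrac12(am-y)^2+a\beta m+\tfrac{\varepsilon'}2(a\bar m-y)^2 .$$

Put $y_0=-ka\beta/(1-a)^2$ and take trial values $(\mu,\bar m)\in[y_0,0]^2$. Let $q(y)$ be the larger root of $\Psi(y,q)=\Psi(y_0,y_0)$, or $-\infty$ if there is none. Since $\Psi$ is convex, $q$ is concave. Moreover $q(y_0)=y_0$, and

$$\kappa:=q'(y_0)=\frac k{1-a+ak}+O(\varepsilon)\in(0,1)$$

for small $\varepsilon$. Also $q<0$ for small $\varepsilon$, because $\Psi(y_0,y_0)<0$.

Let $p$ have density

$$\varepsilon'\varphi(y+d)\,\frac{q(y)-\mu}{y-q(y)}\qquad\text{on }\{q>\mu\},$$

and put the remaining mass at $y_0$. Concavity gives $q(y)\le y_0+\kappa(y-y_0)$. So the set $\{q>\mu\}$ lies above $y_0$, and the density is positive there and at most $\varepsilon'\varphi(y+d)\kappa/(1-\kappa)$. Set $m(y_0)=y_0$ and $m=\max\{\mu,q\}$ elsewhere.

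The resulting mean of $p$ lies in $[y_0,y_0+O(\varepsilon)]$, and the resulting average of $m$ lies in $[y_0,0]$. Both depend continuously on the trial values, by dominated convergence. Brouwer's theorem gives a fixed point.

At the fixed point, Bayes' formula shows that $m$ is the posterior mean. Since $m\ge q$ everywhere, with equality wherever $p$ is concentrated, no deviation is profitable. Finally, $\mu\to y_0$ gives $\mathbb E\bar x-\hat\omega\to-k\,b(\alpha)$. ∎
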